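# The price of shortest-queue routing in elastic job scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the elastic job scheduling problem of Fu and Modiano, a scheduler chooses the size and the server of each job in a bipartite network. Their policy optimizes the sizes and leaves the routing to Join-the-Shortest-Queue (JSQ). We ask how much JSQ costs when the sizes are chosen as well as possible. For smooth nondegenerate instances, the answer is governed by Brownian motion in a cone, which consists of the backlog vectors ordered consistently with the server prices. The least regret of a JSQ policy is logarithmic in the horizon $T$, with a coefficient given by the harmonic exponent of the cone. The least backlog needed for near-optimal long-run utility is given by a Dirichlet eigenvalue of the same cone. The constants are exact when the server pools have equal control costs, and are determined up to the ratio of these costs in general. On a chain of $n$ servers, the least regret is asymptotic to $n(n-1)\log T$, and for large $n$ JSQ needs about $0.61n$ times the optimal backlog.

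*Keywords:* Queueing networks, Job scheduling, Join-the-Shortest-Queue, Brownian motion in cones

## 1. Introduction

A job is *elastic* if the scheduler decides how much service it receives, with more service yielding more utility. Fu and Modiano [1] study such jobs in a bipartite network of schedulers and servers. Their CI-JSQ policy learns the job sizes by zeroth-order optimization, sends each job to the shortest compatible queue, and has regret $\tilde O(\sqrt T)$. The gradient-based policy that they compare with uses the same routing.

JSQ is a natural choice, since it needs no parameters and is optimal in heavy traffic when the servers form a single pool [2,3]. With elastic jobs, however, the optimal sizes saturate every server, and the servers may split into pools in which a unit of work has different values. JSQ does not see these values. It sends a low-value job to a valuable server whenever that server has the shorter queue.

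In this paper, we ask whether a good choice of sizes can make up for this. We let the policy know all utility functions and distributions, so that any remaining regret is due to the routing rule. To prevent bad assignments, the policy must keep the queues of expensive pools longer than those of adjacent cheap pools. It can only do so by varying the sizes, and concave utilities penalize variation. The problem thus becomes one of keeping a random walk in a cone at least quadratic cost.

Our main contributions are as follows. First, we show that the best dynamic policy falls short of the static bound of [1] by $(3\sum_i\kappa_i+o(1))\log T$, where $\kappa_i$ is an explicit control cost of pool $i$. When the $n$ pools share a value $\kappa$, the best JSQ policy loses a further $(2\kappa(\alpha-n)+o(1))\log T$, where $\alpha$ is the degree of the positive harmonic function of the cone. Second, we find the sharp constant in the long-run trade-off between utility and backlog, with and without JSQ. The closest earlier results give the order of such trade-offs, or bound the constant for one queue (Section 7). Third, we evaluate the constants for chains, and we determine $n+2\alpha$ within a factor of 7 for every network by a convex program.

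For unequal $\kappa_i$ we obtain two-sided bounds on the JSQ constants, but not their exact values. Our lower bounds apply to learning policies such as CI-JSQ, whereas the matching policies use knowledge of the instance.

Section 2 gives the model and the main theorems, and Section 3 collects facts about cones. Section 4 proves the lower bounds, and Section 5 presents the matching policy. Section 6 evaluates the constants, Section 7 discusses related works, and Section 8 concludes. The lemmas are proved in Appendix A.

## 2. Model and problem formulation

### 2.1. System model

We use the model of [1]. A bipartite graph without isolated vertices links $K$ job classes to $M$ servers. In slot $t$, $a_k(t)$ jobs of class $k$ arrive and server $m$ offers service $c_m(t)$. These variables are independent, identically distributed over time, bounded, and at least 1. Their means are $\lambda_k$ and $\mu_m$.

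On arrival, each job is given a size in $[0,B]$ and a linked server. The workloads start at $Q(0)=0$ and satisfy
$$Q_m(t)=Q_m(t-1)+(\text{work sent to }m\text{ in slot }t)-c_m(t)+I_m(t),$$
where the idleness $I_m(t)\ge0$ is the least amount that keeps $Q_m(t)\geq 0$. Service is non-preemptive, in any order. A class-$k$ job of size $x$ earns $f_k(x)$ on completion, where $f_k$ is concave, non-decreasing and Lipschitz, with $f_k(0)=0$. Let $U(\pi,T)$ be the utility earned by policy $\pi$ in $T$ slots.

Policies in $\Pi^*$ may know the utilities and distributions and may randomize. They observe the current arrivals and the history $\mathcal F_{t-1}$, which includes past offered service. The subset $\Pi^J$ consists of the *JSQ policies*. These send the class-$k$ jobs of slot $t$ to a linked server minimizing $Q_m(t-1)$, breaking ties arbitrarily.

### 2.2. Prices and pools

Let $OPT$ be the value of the static problem of [1]:
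$$\max \sum_k\lambda_kf_k(x_k)\quad\text{s.t.}\quad \sum_m\phi_{km}=\lambda_kx_k,\quad \sum_k\phi_{km}\le\mu_m,\quad x\in[0,B]^K,$$
where $\phi\ge0$ is a flow on the links.

**Assumption 1.** There is an optimum $x^*\in(0,B)^K$. Each $f_k$ is $C^2$ near $x_k^*$, and $b_k:=-f_k''(x_k^*)>0$.

Monotonicity then gives $\theta_k:=f_k'(x_k^*)>0$. By the KKT conditions, there are server prices $p_m$ with $\theta_k\le p_m$ on every link, with equality on links that carry optimal flow. All prices are therefore positive and all servers are saturated. We call a link *tight* if $\theta_k=p_m$, and a *cross link* otherwise.

The *pools* $i=1,\dots,n$ are the connected components of the graph of tight links. Prices are constant on a pool. We write $i\to i'$ if a cross link joins a class of pool $i$ to a server of pool $i'$, which then has the higher price. Pool $i$ has $M_i$ servers, and we set
$$\sigma_i^2=\operatorname{Var}\Big(\sum_{k\in i}x_k^*a_k(1)-\sum_{m\in i}c_m(1)\Big),\quad D_i=\sum_{k\in i}\frac{\lambda_k}{b_k},\quad \kappa_i=\frac{\sigma_i^2}{2D_i},\quad \nu_i=\frac{\sigma_i}{M_i}.$$

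**Assumption 2.** Some optimal flow $\phi$ is positive on every tight link, and every $\sigma_i>0$.

The first condition is complete resource pooling within each pool. Both assumptions hold throughout. The *price cone* is
$$\mathcal K=\{z\in(0,\infty)^n:\ \nu_iz_i<\nu_{i'}z_{i'}\text{ whenever }i\to i'\}.$$

### 2.3. Problem formulation

**Definition 1.** The *gap* of a policy is $\Gamma(\pi,T)=T\cdot OPT-\mathbb E[U(\pi,T)]$. Let $\Gamma^*(T)$ and $\Gamma^J(T)$ be its infima over $\Pi^*$ and $\Pi^J$, and put $R^J(T)=\Gamma^J(T)-\Gamma^*(T)$.

Thus $R^J(T)$ is the least regret of a JSQ policy against the best dynamic policy.

**Definition 2.** $\bar Q^J(\varepsilon)$ is the infimum of $\limsup_T \frac1T\sum_{t\le T}\sum_m\mathbb E[Q_m(t)]$ over infinite-horizon JSQ policies with $\limsup_T\Gamma(\pi,T)/T\le\varepsilon$. We define $\bar Q^*(\varepsilon)$ in the same way over all policies.

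Up to a scalar, $\mathcal K$ has one positive harmonic function $h$ that vanishes on its boundary. It is homogeneous of some degree $\alpha$. Let $V(z)=\sum_i\sigma_iz_i$, and let $\mathcal E$ be the lowest Dirichlet eigenvalue of $-\Delta+V$ on $\mathcal K$. Let $\mathcal E_0$ be the same eigenvalue on the orthant.

**Theorem 1.** *As $T\to\infty$, we have $\Gamma^*(T)=(3\sum_i\kappa_i+o(1))\log T$ and*
$$2\kappa_{\min}(\alpha-n)-o(1)\le\frac{R^J(T)}{\log T}\le2\kappa_{\max}(\alpha-n)+o(1).$$
*Moreover, $\alpha>n$ if and only if there is a cross link.*

**Theorem 2.** *As $\varepsilon\to0$,*
$$2\sqrt{\kappa_{\min}}\,(\mathcal E/3)^{3/2}-o(1)\le\sqrt\varepsilon\,\bar Q^J(\varepsilon)\le2\sqrt{\kappa_{\max}}\,(\mathcal E/3)^{3/2}+o(1).$$
*The same bounds hold for $\bar Q^*(\varepsilon)$ with $\mathcal E_0$ in place of $\mathcal E$.*

We write $|\cdot|$ for the Euclidean norm and $|u|_\kappa^2=\sum_i\kappa_iu_i^2$. The constant $C$ may change from line to line. It depends only on the instance and on an accuracy parameter $\eta$, which is sent to zero last.

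## 3. Preliminaries

Let $e\in\mathcal K$ be the vector for which $\nu_ie_i$ is the price of pool $i$. Define the *depth*
$$d(z)=\min\Big\{\min_i\frac{z_i}{e_i},\ \min_{i\to i'}\frac{\nu_{i'}z_{i'}-\nu_iz_i}{\nu_{i'}e_{i'}-\nu_ie_i}\Big\}.$$
It is Lipschitz, concave and superadditive. Also $d(z+re)=d(z)+r$ and $\mathcal K=\{d>0\}$. We use four standard facts.

**(F1)** The number $\alpha(\alpha+n-2)$ is the lowest Dirichlet eigenvalue of the spherical section of $\mathcal K$ (see [4]; for $n=1$, $h(z)=z$). On the orthant, $h=\prod_i z_i$ and $\alpha=n$. Strict domain monotonicity gives the last claim of Theorem 1. Interior estimates for positive harmonic functions give $|\nabla^r\log h|\le Cd^{-r}$ for $r=1,2,3$.

**(F2)** The normalized function $\chi\propto h(z)e^{-|z|^2/4}$ is positive and satisfies $(-2\Delta+|z|^2/2)\chi=(n+2\alpha)\chi$. It is therefore the ground state of this operator. After rescaling,
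$$n+2\alpha=\min\Big\{\int(|\nabla\varphi|^2+|z|^2\varphi^2):\ \varphi\in H_0^1(\mathcal K),\ \int\varphi^2=1\Big\}.\tag{1}$$

**(F3)** The normalized ground state $\Phi$ of $-\Delta+V$ is positive and smooth, and decays exponentially. Its derivatives are bounded on each set $\{d\ge\eta\}$. Minimality under dilations gives $\int|\nabla\Phi|^2=\mathcal E/3$ and $\int V\Phi^2=2\mathcal E/3$. The diffusion $dX=\nabla\log\Phi(X)\,dt+dW$ stays in $\mathcal K$ and has stationary density $\Phi^2$.

**(F4)** Any $l$ i.i.d. bounded variables with mean 0 and variance 1 can be coupled with a Brownian motion $W$ so that their sum $S$ satisfies $\mathbb E|S-W(l)|^2\le C\log^2(l+1)$ [5].

Our finite-horizon policy will follow the Brownian excursion in $\mathcal K$, whose cost we now compute.

**Proposition 1.** *Let $v_t=t(T-t)/T$. On $[1,T-1]$, the equation*
$$dX=w\,dt+dW,\qquad w=\nabla\log h(X)-\frac{X}{T-t},$$
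*has a strong solution in $\mathcal K$ for which $X(t)/\sqrt{v_t}$ has density $\chi^2$. It satisfies*
$$\mathbb E\int_1^{T-1}|w|_\kappa^2\,dt\le\Big(3\sum_i\kappa_i+2\kappa_{\max}(\alpha-n)\Big)\log T.$$

**Proof.** The function $\psi_t(z)=t^{-\alpha-n/2}h(z)e^{-|z|^2/2t}$ solves the heat equation, is bounded for $t\ge1$, and vanishes on $\partial\mathcal K$. Hence $P_s\psi_t=\psi_{s+t}$, where $P_s$ is the symmetric semigroup of Brownian motion killed on $\partial\mathcal K$. The Doob transform by $\psi_{T-t}$ is therefore conservative. It has the smooth drift $w$ and preserves the family of densities proportional to $\psi_t\psi_{T-t}$. This proves the first claim.

Put $s=\frac12-\frac tT$ and $z=X(t)/\sqrt{v_t}$. Then $\sqrt{v_t}\,w_i=\partial_i\log\chi(z)+sz_i$. Since $\int z_i\chi\,\partial_i\chi=-\frac12$,
$$v_t\,\mathbb E[w_i^2]=\int(\partial_i\chi)^2-s+s^2\int z_i^2\chi^2\le\frac{\beta_i}2-s,$$
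where $\beta_i=\int\big(2(\partial_i\chi)^2+z_i^2\chi^2/2\big)$. By symmetry $\int s\,dt/v_t=0$, while $\int dt/v_t\le2\log T$. Thus $\mathbb E\int w_i^2\le\beta_i\log T$.

By (F2), $\sum_i\beta_i=n+2\alpha$. Applying (F2) for the half-line on each line parallel to the $i$th axis gives $\beta_i\ge3$. Hence $\sum_i\kappa_i(\beta_i-3)\le2\kappa_{\max}(\alpha-n)$. □

## 4. General lower bounds

### 4.1. Decomposition of the gap

Put $g_k^0=f_k(x_k^*)-\theta_kx_k^*>0$ and $g^0=\min_kg_k^0$. The *loss* of a class-$k$ job of size $x$ sent to server $m$ is
$$g_{km}(x)=g_k^0+p_mx-f_k(x).$$
On a tight link, this convex function vanishes only at $x_k^*$, near which it is asymptotic to $b_k(x-x_k^*)^2/2$. On a cross link it is bounded below by a positive constant.

Let $\bar\ell(t)$ be the total loss of the jobs of slot $t$, plus $\sum_mp_mI_m(t)$. Let $\ell(t)$ be the same quantity with each job's loss capped at $g^0$. Both are bounded.

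**Proposition 2.** *Every policy satisfies $\mathbb E|Q(T)|\le C\,\Gamma(\pi,T)$ and*
$$\mathbb E\sum_{t\le T}\ell(t)\le\Gamma(\pi,T)\le\mathbb E\sum_{t\le T}\bar\ell(t)+C\,\mathbb E|Q(T)|+C.$$

**Proof.** We have $OPT=\sum_k\lambda_kg_k^0+\sum_mp_m\mu_m$. Sum the identity $f_k(x)=g_k^0+p_mx-g_{km}(x)$ over all arriving jobs and use the workload recursion. This gives
$$\Gamma(\pi,T)=\mathbb E\Big[\sum_t\bar\ell(t)+\sum_{\text{unfinished}}f_k(x)-\langle p,Q(T)\rangle\Big].$$
The sizes of the unfinished jobs at server $m$ total between $Q_m(T)$ and $Q_m(T)+B$. The upper bound follows from $f_k(x)\le Cx$.

In the other direction, the last two terms together are at least $\sum_{\text{unfinished}}(g_k^0-g_{km}(x))$. So each finished job contributes its loss, and each unfinished job contributes at least $g^0$. Since $|Q(T)|$ is at most $B$ times the number of unfinished jobs, both remaining claims follow. □

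### 4.2. Reduction to the price cone

Define
$$Z_i(t)=\frac1{\sigma_i}\sum_{m\in i}Q_m(t),\qquad \xi_i(t)=\frac1{\sigma_i}\Big(\sum_{k\in i}x_k^*a_k(t)-\sum_{m\in i}c_m(t)\Big).$$
The $\xi_i(t)$ are independent, with mean 0 and variance 1. The total backlog is $V(Z)$. The imbalance within pools is $Q_m^\perp=Q_m-\nu_iZ_i$ for $m\in i$.

**Lemma 1.** *For every $\eta>0$ and every policy,*
$$Z(t)-Z(t-1)=\xi(t)+u(t)+\zeta(t)+\rho(t),$$
*where all terms are bounded, $u$ is predictable and $\zeta$ is a martingale difference. With $\hat\ell(t)=\mathbb E[\ell(t)\mid\mathcal F_{t-1}]$,*
$$|u(t)|_\kappa^2\le(1+\eta)\hat\ell(t),\qquad\mathbb E[|\zeta(t)|^2\mid\mathcal F_{t-1}]\le C\hat\ell(t),\qquad|\rho(t)|\le C\ell(t).$$

The next lemma adapts the state-space collapse argument of [3] to arbitrary size decisions. Let $\operatorname{dev}(t)$ be the sum of three terms: the total of $|x-x_k^*|$ over the jobs of slot $t$, the total idleness in that slot, and $2B$ times the number of its jobs sent over cross links. For every fixed $\gamma>0$, the properties of $g_{km}$ give
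$$\operatorname{dev}(t)\le\gamma/2+C\ell(t).\tag{2}$$

**Lemma 2.** *There is $\gamma>0$ such that, under every JSQ policy, for all $t_0\le t$,*
$$|Q^\perp(t)|\le|Q^\perp(t_0)|+G(t)+\max_{t_0\le s\le t}\sum_{r=s+1}^t(\operatorname{dev}(r)-\gamma),$$
*where $\mathbb P(G(t)>y)\le Ce^{-y/C}$ for all $y\ge0$.*

**Lemma 3.** *There is a constant $C_1$ such that the following hold under every JSQ policy.*

*(a) If the margin $\operatorname{mar}(t):=d(Z(t))-C_1(|Q^\perp(t)|+1)$ is non-negative, then slot $t+1$ has no idleness and uses only tight links.*

*(b) If $d(Z(t))<-C_1|Q^\perp(t)|$, then $\ell(t+1)\ge1/C$.*

### 4.3. Lower bound on the regret

The following lemma bounds the cost of an excursion in the cone. Its proof is a discrete form of the logarithmic transformation of [6].

**Lemma 4.** *Let $u$ be predictable and uniformly bounded, and put $Y(t)=\sum_{s\le t}(\xi(s)+u(s))$. Suppose that, with probability $1-o(1)$,*
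$$\min_{t\le T}d(Y(t))\ge-\log^2T\quad\text{and}\quad|Y(T)|\le\log^2T.\tag{3}$$
*Then $\mathbb E\sum_{t\le T}|u(t)|^2\ge(n+2\alpha-o(1))\log T$.*

**Proof of the lower bounds on $\Gamma^*$ and $\Gamma^J$.** It suffices to consider policies with gap $O(\log T)$. Take $u$ from Lemma 1. Proposition 2 and Doob's inequality give
$$\mathbb E\max_{t\le T}|Z(t)-Y(t)|+\mathbb E|Z(T)|=O(\log T).\tag{4}$$
Since $Z_i\ge0$, Markov's inequality verifies (3) for the single coordinate $Y_i$ and the half-line. Hence
$$\mathbb E\sum_tu_i(t)^2\ge(3-o(1))\log T\quad\text{for every }i.\tag{5}$$
Lemma 1 and Proposition 2 now give $\Gamma^*(T)\ge(3\sum_i\kappa_i-o(1))\log T$.

Suppose next that the policy uses JSQ. Lemma 2 and (2) give $\mathbb E\max_t|Q^\perp(t)|=O(\log T)$. The process $d(Z)$ starts at zero and has bounded increments. By Lemma 3(b), it spends at most $1+C\sum_t\ell(t)$ slots below $-C_1\max_t|Q^\perp(t)|$. Therefore $\mathbb E\max_t(-d(Z(t)))=O(\log T)$.

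Together with (4), this verifies (3) for $\mathcal K$. Write $|u|_\kappa^2=\kappa_{\min}|u|^2+\sum_i(\kappa_i-\kappa_{\min})u_i^2$, and apply Lemma 4 and (5). We obtain
$$\Gamma^J(T)\ge\Big(3\sum_i\kappa_i+2\kappa_{\min}(\alpha-n)-o(1)\Big)\log T.\qquad\square$$

### 4.4. Lower bound on the backlog

**Proof of the lower bounds in Theorem 2.** Take a JSQ policy that is feasible in Definition 2 and has finite mean backlog $\bar Q$. By Proposition 2, the limiting upper average of $\mathbb E\,\ell(t)$ is at most $\varepsilon$. Put $R=(\kappa_{\min}\mathcal E/3\varepsilon)^{1/2}$.

We first show that $Z/R$ is rarely far outside $\mathcal K$. Let $H(t)$ be the maximum in Lemma 2 with $t_0=0$, so that $H(t)=[H(t-1)+\operatorname{dev}(t)-\gamma]^+$. Summing its increments and using (2),
$$\tfrac\gamma2\,\#\{t\le T:H(t)>0\}\le C\sum_{t\le T}\ell(t).$$
By Lemmas 2 and 3(b), the expected long-run fraction of slots with $d(Z)<-\eta R$ is thus at most $C\varepsilon+Ce^{-R/C}=o(1)$.

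Next we build a bounded test function. For small $\eta'>0$, the function $\tilde\Phi(z)=\Phi(z+3\eta e)+\eta'$ satisfies
$$\Delta\tilde\Phi\le(V-\mathcal E+4\eta V(e))\tilde\Phi\quad\text{on }\{d\ge-\eta\}.$$
Indeed, the right side minus the left is at least $\eta V(e)\Phi(z+3\eta e)+\eta'(V(z)-\mathcal E)$, and $\{d\ge-\eta,\ V\le\mathcal E\}$ is compact. Cut off $\log\tilde\Phi$ smoothly between the levels $d=-\eta$ and $d=-2\eta$. This gives a bounded function $F$ on $\mathbb R^n$, with three bounded derivatives, such that for all $z\ge0$,
$$\Delta F+|\nabla F|^2\le V-\mathcal E+4\eta V(e)+C\mathbf 1\{d<-\eta\}.\tag{6}$$

With $z=Z(t-1)/R$, Taylor's formula and Lemma 1 give
$$2R^2\,\mathbb E[F(Z(t)/R)-F(z)\mid\mathcal F_{t-1}]\le2R\langle\nabla F(z),u(t)\rangle+\Delta F(z)+C\big(R\hat\ell(t)+\hat\ell(t)^{1/2}+R^{-1}\big).$$
Bound the first term on the right by $|\nabla F(z)|^2+R^2|u(t)|^2$, apply (6), and average the expectations over time. The left side telescopes, and $R\varepsilon=o(1)$. Hence
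$$0\le(1+\eta)\mathcal E/3+\bar Q/R-\mathcal E+4\eta V(e)+o(1),$$
uniformly over the policy. This gives $\bar Q^J(\varepsilon)\ge(2\mathcal E/3-o(1))R$, as required.

For an arbitrary policy, use the same test function argument on the orthant. The indicator in (6) then vanishes because $Z\ge0$. □

## 5. The scheduling policy

Our policy always routes by JSQ. It simulates a target diffusion $dX=w\,dt+dW$ in $\mathcal K$ and adjusts the sizes so that $Z$ follows it. As in discrete-review policies [7], it works in blocks and holds a safety stock. The Brownian motion $W$ is coupled to the observed noise, so the policy essentially pays only for the drift $w$.

### 5.1. The warm-up component

**Lemma 5.** *There are fixed job sizes with the following property. For every $A\ge1$, using them with JSQ for a suitable deterministic number $O(A)$ of slots takes the empty network to margin at least $A$, with probability at least $1-C/A$.*

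### 5.2. The tracking component

A *round* has a level $A$, a cap $\delta$, block lengths $l_1,\dots,l_J$ and offsets $r_1,\dots,r_J\ge0$. Put $t_j=l_1+\dots+l_j$, $l_0=r_0=0$ and $y_0=0$.

**Algorithm 1** (one round, started from the empty network)

1. Run the warm-up of Lemma 5. Abort if the margin is below $A$. Otherwise reset the clock to zero and sample $X(0)$.
2. For $j=1,\dots,J$:
   - Set $y_j=X(t_{j-1})+r_je$ and $u_j=(Z(0)+y_j-Z(t_{j-1}))/l_j$. Abort if $|u_j|>\delta$.
   - Before each slot of the block, abort if the margin is negative. Otherwise give each class-$k$ job of pool $i$ the size $x_k^*+\sigma_iu_{j,i}/(b_kD_i)$.
   - At the end of the block, sample the increments of $W$ on the block conditionally on its noise $\xi$, using (F4) in each coordinate. Extend $X$ to time $t_j$.
3. After an abort or the last block, give all jobs size zero until the workloads vanish.

The block samples are independent, so $W$ is a Brownian motion. For the analysis we continue $W$ and $X$ after an abort. Since $c_m(t)\ge1$, Step 3 lasts at most $q+1$ slots when it starts from total backlog $q$.

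**Lemma 6.** *For every $\eta\in(0,1)$ there are $\delta>0$ and $l_*$ with the following property. Suppose that, for all $j$,*
$$l_j\ge l_*,\qquad l_{j-1}\le(1+\eta)l_j,\qquad A+\min(r_{j-1},r_j)\ge l_j^{0.6}.$$

*(a) At every time $t=t_{j-1}+sl_j$, $0\le s\le1$, that Step 2 reaches,*
$$|Z(t)-Z(0)-(1-s)y_{j-1}-sy_j|\le N_{j-1}+N_j,$$
*where $0\le N_j\le Cl_j$ and $\mathbb E[N_j^2]\le Cl_j$.*

*(b) The probability of an abort in block $j$ is at most*
$$C\exp(-l_j^{0.2}/C)+\mathbb P(|y_{j-1}|+|y_j|>\delta l_j/2).$$

*(c) The expected sum of $\bar\ell$ over Step 2 is at most $(1+\eta)^4\,\mathbb E\int_0^{t_J}|w|_\kappa^2\,dt+C\Sigma$, where*
$$\Sigma=\frac{\mathbb E|y_1|^2}{l_1}+\sum_{j\ge2}\frac{\log^2l_j+(r_j-r_{j-1})^2}{l_j}.$$

### 5.3. Performance analysis

Deleting the cross links changes neither $OPT$ nor the pools, and it turns $\mathcal K$ into the orthant. A JSQ policy of the reduced network belongs to $\Pi^*$. It therefore suffices to prove the upper bounds for JSQ policies.

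#### 5.3.1. Regret

Fix a large integer $j_0$, and set
$$\iota_j=j_0+\min(j,J+1-j),\qquad r_j=\iota_j^{5/4},\qquad A=r_1.$$
Let $T'$ be the number of slots left after the warm-up. Choose $J$ and integer lengths $\iota_j^2\le l_j\le(\iota_j+1)^2$ that sum to $T'$. This is possible for all large $T'$, because raising $J$ by one adds about $J^2/4$ to $\sum_j\iota_j^2$, while the available slack is about $J^2/2$. For the finitely many smaller horizons, use size zero throughout.

Let $X$ be the excursion of Proposition 1 with parameter $T'+2$, shifted to $[0,T']$. After an abort and Step 3, restart the construction with the remaining horizon. The hypotheses of Lemma 6 hold for large $j_0$. Moreover $\Sigma=O(1)$, since its $j$th term is $O(\iota_j^{-3/2})$ for $j\ge2$.

At time $t_{j-1}$, the parameter $v$ of Proposition 1 is at most $C\iota_j^3$, and $\chi^2$ has Gaussian tails. By Lemma 6(b), block $j$ aborts with probability at most $C\exp(-\iota_j^{0.4}/C)$, with $C$ independent of $j_0$. Including the warm-up, the probability of any abort is at most $\eta$ when $j_0$ is large.

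By Lemma 6(a), the largest backlog in block $j$ has $L^2$ norm $O(\iota_j^2)$. The Cauchy–Schwarz inequality and the abort probabilities then show that the expected backlog at the start of Step 3, or at the end of the last block, is $O(1)$. So the warm-up, Step 3 and any backlog that this round leaves at the horizon cost $O(1)$ in expectation.

Let $\Psi(T)$ be the maximum of the upper bound in Proposition 2 for this policy, over all horizons up to $T$. Proposition 1 and Lemma 6(c) give
$$\Psi(T)\le(1+\eta)^4\Big(3\sum_i\kappa_i+2\kappa_{\max}(\alpha-n)\Big)\log T+O(1)+\eta\Psi(T).$$
Let $T\to\infty$ and then $\eta\to0$. Together with Section 4.3, this proves Theorem 1. □

#### 5.3.2. Backlog

For large $R$, let $X(t)=R\tilde X(t/R^2)$, where $\tilde X$ is the stationary diffusion of (F3). Then
$$\mathbb E|w|^2=\mathcal E/(3R^2),\qquad\mathbb E\,V(X)=2\mathcal ER/3.$$
Repeat rounds forever, with $J=\lceil R^3\rceil$, $l_j=l=\lceil R^{3/2}\rceil$, $r_j=0$ and $A=l^{0.6}$.

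All moments of $\tilde X$ are finite, so Lemmas 5 and 6(b) show that a round aborts with probability $o(1)$. Its mean length is thus at least $(1-o(1))Jl$, where $Jl\sim R^{9/2}$. Sixth moments give $\|\max_j|y_j|\|_{L^2}=O(R^{3/2})$. By Lemma 6(a), Steps 1 and 3 therefore contribute $O(R^{3/2})$ to the expected sum of $\bar\ell$, and $O(R^3)$ to the expected sum of backlogs.

In Step 2 we have $\Sigma=O(R^{3/2}\log^2R)$. By Lemma 6(a), each of its slots contributes an expected backlog of at most $2\mathcal ER/3+O(R^{0.9})$.

The rounds are i.i.d. and have bounded length. By the renewal-reward theorem and Proposition 2, the gap per slot is at most
$$\big((1+\eta)^4+o(1)\big)\frac{\kappa_{\max}\mathcal E}{3R^2},$$
and the mean backlog is at most $(2\mathcal E/3+o(1))R$. Take $R^2=(1+\eta)^5\kappa_{\max}\mathcal E/(3\varepsilon)$, and let $\varepsilon\to0$ and then $\eta\to0$. Together with Section 4.4, this proves Theorem 2. □

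## 6. Examples

### 6.1. A chain

Take $n$ classes and $n$ servers. Link class $k$ to server $k$ and, if $k<n$, to server $k+1$. Let $a_k\equiv1$, let $c_m(t)$ be uniform on $\{1,3\}$, and let $f_k(x)=(k+2)x-x^2/2$ on $[0,3]$. Then $x_k^*=2$ and $p_m=m$. Each server forms a pool, with $\sigma_i=\nu_i=1$ and $\kappa_i=1/2$.

The price cone is the Weyl chamber $0<z_1<\dots<z_n$. Its harmonic function is $\prod_iz_i\prod_{i<i'}(z_{i'}^2-z_i^2)$, so $\alpha=n^2$ [8]. The target of our policy consists of $n$ non-intersecting Brownian excursions [9].

Let $-\omega_1>-\omega_2>\cdots$ be the zeros of the Airy function. The Dirichlet eigenvalues of $-d^2/dz^2+z$ on the half-line are the $\omega_j$, so $\mathcal E_0=n\omega_1$. Dirichlet functions on the chamber correspond to antisymmetric functions on the orthant, so $\mathcal E=\omega_1+\dots+\omega_n$. The stationary target is the Dyson Ferrari–Spohn diffusion [10].

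**Corollary 1.** *For the chain with $n\ge2$,*
$$\Gamma^*(T)\sim\tfrac32n\log T,\qquad R^J(T)\sim n(n-1)\log T,$$
$$\lim_{\varepsilon\to0}\frac{\bar Q^J(\varepsilon)}{\bar Q^*(\varepsilon)}=\Big(\frac{\omega_1+\dots+\omega_n}{n\omega_1}\Big)^{3/2}.$$

The last ratio is about $1.61$ for $n=2$. Since $\omega_j\sim(3\pi j/2)^{2/3}$, it grows linearly in $n$, with slope about $0.61$.

### 6.2. A single cross link

For two pools with $1\to2$, the cone is a wedge and $\alpha=\pi/\arctan(\nu_2/\nu_1)$. In the chain with $n=2$, replace the second class and server by $N$ fully linked copies of each, keeping one cross link. Then $\kappa_2=1/2$ and $\nu_2=N^{-1/2}$. Hence
$$R^J(T)\sim\Big(\frac{\pi}{\arctan N^{-1/2}}-2\Big)\log T.$$
One link thus costs about $\pi\sqrt N\log T$ for large $N$.

### 6.3. General networks

For $z\in\mathcal K$, let $d_i(z)$ be the distance from $z$ to $\partial\mathcal K$ along the $i$th coordinate direction. It is a minimum of positive linear functions, so
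$$\Xi=\min_{z\in\mathcal K}\sum_i\Big(z_i^2+\frac1{4d_i(z)^2}\Big)$$
is the value of a convex program.

**Proposition 3.** *For every network, $\Xi\le n+2\alpha\le7\,\Xi$.*

**Proof.** Hardy's inequality on each line parallel to the $i$th axis gives $\int(\partial_i\varphi)^2\ge\int\varphi^2/(4d_i^2)$. The lower bound follows from (1).

Each constraint of $\mathcal K$ involves at most two coordinates. Hence the open box with center $z$ and side lengths $d_i(z)\le z_i$ lies in $\mathcal K$. Use the product of cosines on this box in (1). The squared cosine density on a unit interval has variance $\frac1{12}-\frac1{2\pi^2}<\frac1{30}$, so
$$n+2\alpha\le\sum_i\Big(\frac{\pi^2}{d_i(z)^2}+\frac{31}{30}z_i^2\Big).$$
Now take $z$ to be $\sqrt{2\pi}$ times the minimizer defining $\Xi$. □

## 7. Related works

### 7.1. Heavy-traffic routing

JSQ is optimal in heavy traffic for a single pool with uncontrolled arrivals [2,3]. Without complete resource pooling, MaxWeight queues collapse to a cone [11]. The closest structural result is that of Varma and Maguluri [12]. They decompose a parallel-server system into pools, and show that deleting redundant links does not change a weighted heavy-traffic mean queue length. Their arrivals are exogenous and carry no utility. In our setting, links that carry no optimal flow can change the leading constant by an arbitrarily large factor.

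Back-pressure is known to build long queues along multi-hop routes [13]. Our lower bounds concern single-hop networks and hold for every size-control policy.

### 7.2. Utility and backlog trade-offs

The order $\varepsilon^{-1/2}$ goes back to Berry and Gallager [14] and, for several queues, to Neely [15]. Kim and Randhawa [16] derive a one-dimensional drift-control problem for pricing in a single queue. Varma et al. [17] obtain order-optimal pricing with max-weight matching. For a single Markovian queue with a strictly concave reward, Qu and Varma [18] place $\varepsilon\bar Q^2$ between $1/8$ and $7$ times the curvature of the reward. These results do not identify a constant under a prescribed routing rule, which is what Theorem 2 does.

### 7.3. Logarithmic regret and walks in cones

Logarithmic orders are known in online resource allocation [19], and replenished resources are studied in [20]. On the probabilistic side, under suitable hypotheses a centered lattice walk stays in a cone and returns to a fixed point at time $T$ with probability of order $T^{-\alpha-n/2}$ [21]. This explains the exponent in Lemma 4. It does not imply the lemma, because a scheduler shifts the increments and cannot reweight their law. The diffusions we use are known [4,8–10]. Our contribution is to show that they determine the optimal performance of JSQ.

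## 8. Conclusion

We have shown that, in smooth nondegenerate networks with a cross link, no choice of job sizes removes the cost of JSQ routing. The cost is that of keeping the backlogs in price order. Restricting JSQ to tight links removes its regret to leading order, so a useful thing to learn about a network is which links to leave unused.

Two questions remain. For unequal $\kappa_i$, the logarithmic transformation no longer linearizes the control problem, and we do not know the exact constants. We also do not treat degenerate networks, in which a tight link carries no optimal flow.

## Appendix A. Proof of lemmas

### A.1. Proof of Lemma 1

Call a job *regular* if it uses a tight link and $|x-x_k^*|\le\delta$. Choose $\delta$ so that regular jobs have loss at most $g^0$ and satisfy $b_k(x-x_k^*)^2/2\le(1+\eta)g_{km}(x)$. Every other job has capped loss at least $1/C$.

Let $\sigma_iU_i$ be the sum of $x-x_k^*$ over the regular jobs of pool $i$ in slot $t$. Put $u=\mathbb E[U\mid\mathcal F_{t-1}]$ and $\zeta=U-u$. The remainder $\rho$ comes from irregular jobs and idleness, so $|\rho|\le C\ell$. Bounded arrivals give $|U|^2\le C\ell$. Finally, the Cauchy–Schwarz inequality gives
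$$\sigma_i^2u_i^2\le D_i\,\mathbb E\Big[\sum_{\text{regular, pool }i}b_k(x-x_k^*)^2\Bigm|\mathcal F_{t-1}\Big].$$
Divide by $2D_i$ and sum over $i$. □

### A.2. Proof of Lemma 2

Let $m_k$ be a shortest queue among the tight neighbors of class $k$, taken to be the server actually used if that link is tight. Let $\mathbf 1_m$ denote the $m$th unit vector, and put $N=\sum_ka_k(t)x_k^*\mathbf 1_{m_k}-c(t)$. Then $|Q(t)-Q(t-1)-N|\le\operatorname{dev}(t)$.

For $q=Q^\perp(t-1)$,
$$\mathbb E[\langle q,N\rangle\mid\mathcal F_{t-1}]=-\sum_{k,m}\phi_{km}(q_m-q_{m_k}).$$
The last sum is non-negative, continuous and positively homogeneous in $q$. By Assumption 2, it vanishes only if $q$ is constant on pools, that is, if $q=0$. It is therefore at least $3\gamma|q|$ for some $\gamma>0$.

The variable $U_t=|q+N^\perp|-|q|$ is bounded, and is at most $(\langle q,N\rangle+|N|^2/2)/|q|$. Its conditional mean is thus at most $-2\gamma$ when $|q|\ge C_0$, for a suitable $C_0$. Also $|Q^\perp(t)|\le|q|+U_t+\operatorname{dev}(t)$.

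Let $s\in[t_0,t]$ be smallest such that $|Q^\perp(r)|\ge C_0$ for all $s\le r<t$. Bounded increments give $|Q^\perp(s)|\le|Q^\perp(t_0)|+C$. Summing from $s+1$ to $t$ proves the inequality, with
$$G(t)=C+\max_{0\le s\le t}\sum_{r=s+1}^t\big(U_r-\mathbb E[U_r\mid\mathcal F_{r-1}]-\gamma\big).$$
By Azuma's inequality, such a sum with $j$ terms exceeds $y$ with probability at most $\exp(-(y+\gamma j)^2/(Cj))$. Summing over $j$ gives the tail bound. □

### A.3. Proof of Lemma 3

Every queue of pool $i$ is within $|Q^\perp|$ of $\nu_iZ_i$. Take $C_1$ large.

In case (a), every queue exceeds the largest possible service. Moreover, whenever $i\to i'$, all queues of pool $i'$ are longer than all queues of pool $i$. This gives both claims.

In case (b), $Z\ge0$ implies that the minimum defining $d$ is attained at some $i\to i'$. All queues of pool $i'$ are then shorter than all queues of pool $i$. The class that owns this cross link sends its jobs outside its pool, and it has at least one job. □

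### A.4. Proof of Lemma 4

Fix $\eta\in(0,1/8)$ and put
$$\tau_t=\log^6T+T-t,\qquad r_t=\big(\log^6T+\min(t,T-t)\big)^{2/5}.$$
Let $X_t=Y(t)+2r_te$ and $\tilde u_t=u(t)+2(r_t-r_{t-1})e$. Both $\sum_tr_t^{-3}$ and $\sum_t|\tilde u_t-u(t)|^2$ are $O(1)$. Define
$$F(t,z)=\log h(z)-\frac{|z|^2}{2\tau_t}-\Big(\alpha+\frac n2\Big)\log\tau_t.$$
On the event (3), for large $T$, we have $d(X_t)\ge r_t$ for all $t$, and $X_T/r_T=2e+o(1)$. Homogeneity of $h$ then gives
$$F(T,X_T)-F(0,X_0)\ge(\alpha+n/2)\log T-O(\log\log T).\tag{7}$$

Harmonicity and Euler's identity give
$$\partial_tF+\tfrac12\Delta F+\tfrac12|\nabla F|^2=0,\qquad |z|^2/\tau_t^2\le|\nabla F|^2+2\alpha/\tau_t.$$
A direct computation also gives $F(t,z)-F(t-1,z)\le\partial_tF(t,z)+|z|^2/(2\tau_t^3)$.

If $d(X_{t-1})\ge r_{t-1}$, let $w_t$ and $H_t$ be the gradient and Hessian of $F(t,\cdot)$ at $X_{t-1}$. Otherwise set both to zero. By (F1), $|H_t|\le Cr_t^{-2}$, and on (3) the third derivatives along each step are $O(r_t^{-3})$. On (3), Taylor's formula therefore gives
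$$F(t,X_t)-F(t-1,X_{t-1})\le\langle w_t,\tilde u_t\rangle-\tfrac12(1-\tau_t^{-1})|w_t|^2+U_t+C(|\tilde u_t|r_t^{-2}+r_t^{-3}),\tag{8}$$
where $U_t=\langle w_t,\xi(t)\rangle+\frac12(\xi(t)^\top H_t\xi(t)-\operatorname{tr}H_t)$.

The $U_t$ are martingale differences with the predictable bound $C(|w_t|+r_t^{-2})$. By Hoeffding's lemma, for every $s>0$,
$$\mathbb E\exp\Big(s\sum_tU_t-Cs^2\sum_t(|w_t|^2+r_t^{-4})\Big)\le1.$$
Taking $s=\eta/C$ shows that $\sum_tU_t\le\eta\sum_t|w_t|^2+O(\log\log T)$ with probability at least $1-1/\log T$.

Now sum (8) and compare with (7), using
$$\langle w,\tilde u\rangle-(\tfrac12-2\eta)|w|^2\le\frac{|\tilde u|^2}{2-8\eta},\qquad C|\tilde u|r^{-2}\le\eta|\tilde u|^2+Cr^{-4}.$$
With probability $1-o(1)$ we obtain
$$\Big(\frac1{2-8\eta}+\eta\Big)\sum_t|\tilde u_t|^2\ge(\alpha+n/2)\log T-O(\log\log T).$$
Replace $\tilde u$ by $u$ using the triangle inequality in $\ell^2$, take expectations, and let $\eta\to0$. □

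### A.5. Proof of Lemma 5

For each server $m$, add $\delta_0p_m$ to the optimal flow on one tight link into $m$. Call the result $\phi'$, and use the sizes $x_k'=\sum_m\phi'_{km}/\lambda_k$. These are at most $B$ for small $\delta_0>0$.

Put $E(t)=Q(t)-\delta_0tp$, and let $m(k)$ be the JSQ choice of class $k$ in slot $t+1$. Projection onto the orthant does not increase the distance to $\delta_0(t+1)p$. Hence
$$\mathbb E|E(t+1)|^2\le\mathbb E|E(t)|^2+2\sum_{k,m}\phi'_{km}\,\mathbb E\Big[\frac{a_k(t+1)}{\lambda_k}\big(E_{m(k)}(t)-E_m(t)\big)\Big]+C.$$
If $\phi'_{km}>0$, then $Q_{m(k)}\le Q_m$ and $p_{m(k)}\ge\theta_k=p_m$. The sum is thus non-positive, and $\mathbb E|E(t)|^2\le Ct$.

The workload $\delta_0tp$ has $Z=\delta_0te$ and $Q^\perp=0$. So $\operatorname{mar}(t)\ge\delta_0t-C(|E(t)|+1)$. Take $t=\lceil2A/\delta_0\rceil$ and apply Chebyshev's inequality. □

### A.6. Proof of Lemma 6

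By Lemma 3(a), an executed slot of Step 2 has no idleness and uses only tight links. Choose $\delta$ so that, in such a slot of block $j$, the sizes lie in $[0,B]$, $\operatorname{dev}\le\gamma$, and the conditional mean of $\bar\ell$ is at most $(1+\eta)|u_j|_\kappa^2$. The increment of $Z$ is $u_j+\xi(t)+\zeta(t)$, where
$$\zeta_i(t)=u_{j,i}\Big(\sum_{k\in i}\frac{a_k(t)}{b_kD_i}-1\Big)$$
is a martingale difference bounded by $C|u_j|$.

(a) Let $S_j$ be the sum of $\xi+\zeta$ over the executed slots of block $j$, and let $N_j$ be the largest norm of its partial sums. Set $S_0=0$ and $N_0=0$. A completed block ends at $Z(t_j)=Z(0)+y_j+S_j$. Hence
$$l_ju_j=y_j-y_{j-1}-S_{j-1}.\tag{9}$$
The stated inequality follows, and Doob's inequality bounds $\mathbb E[N_j^2]$.

(b) Lemma 2 gives $|Q^\perp(t)|\le|Q^\perp(0)|+G(t)$ throughout Step 2. By (a), the properties of $d$, and $d(y_j)\ge r_j$, every time $t$ reached in block $j$ satisfies
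$$\operatorname{mar}(t)\ge l_j^{0.6}-C(N_{j-1}+N_j+G(t)).$$
By the maximal Azuma inequality and a union bound for $G$, the margin becomes negative in this block with probability at most $C\exp(-l_j^{0.2}/C)$. By (9), $|u_j|>\delta$ requires either $|y_{j-1}|+|y_j|>\delta l_j/2$ or $N_{j-1}>\delta l_j/2$. The latter has probability at most $Ce^{-l_j/C}$.

(c) Let $\mathcal N$ be the expected sum of $l_j|u_j|_\kappa^2$ over the blocks that are reached and pass the test $|u_j|\le\delta$. It is finite. For $j\ge2$, (9) reads
$$l_ju_j=\int w\,dt+\Big(\int dW-\sum\xi\Big)+(r_j-r_{j-1})e-\sum\zeta,$$
where the sums and integrals run over block $j-1$.

Separate the first term using $|a+b|_\kappa^2\le(1+\eta)|a|_\kappa^2+C|b|^2$. Bound it by the Cauchy–Schwarz inequality, the second term by (F4), and the last by orthogonality of martingale differences. Dividing by $l_j$ and summing gives
$$\mathcal N\le(1+\eta)^2\,\mathbb E\int_0^{t_J}|w|_\kappa^2\,dt+C\Sigma+C\mathcal N/l_*.$$
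Choose $l_*$ so that $1-C/l_*\ge1/(1+\eta)$. Since the expected sum of $\bar\ell$ is at most $(1+\eta)\mathcal N$, the claim follows. □

## References

[1] X. Fu, E. Modiano, Elastic job scheduling with unknown utility functions, Perform. Eval. 152 (2021) 102229.

[2] G.J. Foschini, J. Salz, A basic dynamic routing problem and diffusion, IEEE Trans. Commun. 26 (1978).

[3] A. Eryilmaz, R. Srikant, Asymptotically tight steady-state queue length bounds implied by drift conditions, Queueing Syst. 72 (2012).

[4] R. Bañuelos, R.G. Smits, Brownian motion in cones, Probab. Theory Related Fields 108 (1997).

[5] J. Komlós, P. Major, G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. II, Z. Wahrsch. Verw. Gebiete 34 (1976).

[6] W.H. Fleming, Exit probabilities and optimal stochastic control, Appl. Math. Optim. 4 (1978).

[7] J.M. Harrison, Heavy traffic analysis of a system with parallel servers: Asymptotic optimality of discrete-review policies, Ann. Appl. Probab. 8 (1998).

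[8] D.J. Grabiner, Brownian motion in a Weyl chamber, non-colliding particles, and random matrices, Ann. Inst. H. Poincaré Probab. Statist. 35 (1999).

[9] C.A. Tracy, H. Widom, Nonintersecting Brownian excursions, Ann. Appl. Probab. 17 (2007).

[10] D. Ioffe, Y. Velenik, V. Wachtel, Dyson Ferrari–Spohn diffusions and ordered walks under area tilts, Probab. Theory Related Fields 170 (2018).

[11] D. Hurtado-Lange, S.T. Maguluri, Heavy-traffic analysis of queueing systems with no complete resource pooling, arXiv:1904.10096.

[12] S.M. Varma, S.T. Maguluri, Transportation polytope and its applications in parallel server systems, arXiv:2108.13167.

[13] L. Bui, R. Srikant, A. Stolyar, A novel architecture for reduction of delay and queueing structure complexity in the back-pressure algorithm, IEEE/ACM Trans. Netw. 19 (2011).

[14] R.A. Berry, R.G. Gallager, Communication over fading channels with delay constraints, IEEE Trans. Inform. Theory 48 (2002).

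[15] M.J. Neely, Optimal energy and delay tradeoffs for multiuser wireless downlinks, IEEE Trans. Inform. Theory 53 (2007).

[16] J. Kim, R.S. Randhawa, The value of dynamic pricing in large queueing systems, Oper. Res. 66 (2018).

[17] S.M. Varma, P. Bumpensanti, S.T. Maguluri, H. Wang, Dynamic pricing and matching for two-sided queues, arXiv:1911.02213.

[18] T. Qu, S.M. Varma, Efficiency-reward trade-off in queues with dynamic arrivals, arXiv:2602.00351.

[19] R.L. Bray, Logarithmic regret in multisecretary and online linear programs with continuous valuations, arXiv:1912.08917.

[20] Y. Chen, Y. Zhou, B. Mo, J. Ying, Y. Ruan, Z. Ye, Online linear programming with replenishment, arXiv:2601.14629.

[21] D. Denisov, V. Wachtel, Random walks in cones, Ann. Probab. 43 (2015).
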